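# Nonsmooth BFGS and the Shape of the Trust Region

Claude

*Autonomous unpublished manuscript*

**Abstract** With a line search, the Broyden–Fletcher–Goldfarb–Shanno (BFGS) method usually succeeds on nonsmooth functions. Lewis and Zhang observed numerically that a trust-region version fails even on $u^2+|v|$. We prove that such failure is systematic, and we give a remedy. Consider any nondegenerate nonsmooth minimizer of a maximum of two smooth convex functions of at least two variables. Every nearby nonsmooth, nonoptimal point traps the method with a spherical trust region: started close to that point with a small radius, the iterates converge to a nonoptimal limit. We prove this for the algorithm of Lewis and Zhang, which skips some updates. Without their skipping rule, we prove it for an explicit range of parameters, and, with high probability, for all parameters when the step lengths carry arbitrarily small random errors. We then measure the trust region in the norm defined by the BFGS matrix. Given bounded level sets, this version converges from every initialization on sums of a smooth convex function and a sublinear function centered at a minimizer. It uses a mild skipping rule, which is unnecessary when the smooth term is strongly convex.

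**Keywords** BFGS · Nonsmooth · Trust region · Line search · Ridge · Variable metric

**Mathematics Subject Classification** 90C30 · 90C53 · 65K05

## 1 Introduction

We study trust-region versions of the BFGS method, applied to nonsmooth convex functions. The good behavior of line-search BFGS on such functions was reported by Lemaréchal [1] and explored by Lewis and Overton [2]. Proofs came slowly. They treated maximums of two affine functions [3,4], functions like the Euclidean norm [5], and piecewise smooth functions under assumptions on the matrices generated [6]. Recently, Xie [7] proved that every infinite line-search BFGS sequence minimizes $u^2+|v|$. His result extends to sums of a smooth convex function and a sublinear function centered at a minimizer, with bounded level sets. He also constructed convex functions on which specially initialized runs fail.

Much less is known when a trust region replaces the line search. Lewis and Zhang [3, Sect. 6] set out to understand how the two strategies differ on nonsmooth problems. They combined the BFGS update with a textbook trust-region algorithm [8], and saw the radius collapse and the iterates stall on $u^2+|v|$. They suggested several reasons, but gave no proof.

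Failure on nonsmooth functions has been proved for the gradient method [9] and for a trust-region method with a linear model [10]. Those methods carry no curvature information. The BFGS matrices, by contrast, can grow as fast as the radius shrinks, and this growth is what allows the line-search method to succeed. In the positive direction, convergent trust-region methods for nonsmooth functions use nonsmooth models or collections of subgradients [10–12]. Guo and Lewis [13] considered BFGS with unit trial steps and no line search, and proved convergence for strictly convex quadratics. We know of no earlier theorem, positive or negative, for trust-region BFGS with the usual quadratic model near a ridge of nonsmooth points.

We prove one theorem of each kind. Theorem 3.1 shows that the method with a Euclidean ball can stall near *every* nondegenerate nonsmooth minimizer of a maximum of two smooth convex functions, in every dimension $n\ge2$. The failure occurs from an open set of initial data, with a small initial radius and an initial point near the ridge. It occurs for the algorithm of [3] exactly as stated there. It persists when their rule for skipping updates is removed, either under an explicit condition on the parameters or, with high probability, under arbitrarily small random errors in the step length. On the example of [3], their algorithm fails from an open set of starting points whatever the initial matrix and radius (Proposition 3.1).

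Theorem 4.1 shows that a line search is nonetheless unnecessary. We replace the ball by the ellipsoid of the BFGS matrix, and use a mild skipping rule, or none in the strongly convex case. The method then converges on Xie's class above, provided that the smooth term has a globally Lipschitz gradient. It uses one function value and one subgradient per iteration. Varying the trust-region norm is a classical idea, but the standard theory [14] assumes smoothness and uniformly equivalent norms, and we have neither.

The paper is organized as follows. Section 2 describes the algorithm. Section 3 proves failure for spherical trust regions, and Sect. 4 proves convergence for ellipsoidal ones. In Sect. 5, we compare both methods with line-search BFGS.

## 2 Trust-Region BFGS Method

Consider a convex function $f:\mathbb R^n\to\mathbb R$ and an oracle returning a subgradient $g(x)\in\partial f(x)$. We write $g_k:=g(x_k)$, and $\|\cdot\|$ denotes the Euclidean or spectral norm. Fix parameters
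$$0<\eta<\eta_1\le\eta_2<1,\qquad 0<\gamma<1<\Gamma .$$
The method starts from a point $x_0$, a positive definite matrix $B_0$ and a radius $\Delta_0>0$. It stops if $g_k=0$.

**Algorithm (Trust-region BFGS)**

> **repeat**
>
> Subproblem: $\hat s_k:=\operatorname{argmin}\{g_k^Ts+\frac12s^TB_ks:\ \|s\|_k\le\Delta_k\}$;
>
> Trial step: $s_k:=\xi_k\hat s_k$ and $y_k:=g(x_k+s_k)-g_k$;
>
> Ratio: $\rho_k:=\mathrm{ared}_k/\mathrm{pred}_k$, where
> $$\mathrm{ared}_k:=f(x_k)-f(x_k+s_k),\qquad \mathrm{pred}_k:=-g_k^Ts_k-\tfrac12s_k^TB_ks_k;$$
>
> Iterate: $x_{k+1}:=x_k+s_k$ if $\rho_k>\eta$ (the step is *accepted*), and $x_{k+1}:=x_k$ otherwise;
>
> Radius: $\Delta_{k+1}:=\gamma\Delta_k$ if $\rho_k<\eta_1$; $\ \Delta_{k+1}:=\Gamma\Delta_k$ if $\rho_k>\eta_2$ and $\|s_k\|_k>0.8\Delta_k$; $\ \Delta_{k+1}:=\Delta_k$ otherwise;
>
> Matrix: either skip the update, setting $B_{k+1}:=B_k$, or set
> $$B_{k+1}:=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k};$$
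>
> **end(repeat)**

We call the method *spherical* if $\|s\|_k=\|s\|$, and *ellipsoidal* if $\|s\|_k=(s^TB_ks)^{1/2}$. The factors $\xi_k\in[0.9,1.1]$ allow errors in the step length. The steps are *exact* if $\xi_k=1$ for all $k$.

We abbreviate $\delta_k:=-g_k^Ts_k$ and $\sigma_k:=s_k^Ty_k$. When discussing a single iteration, we drop the index $k$ and write $+$ for $k+1$. We consider two rules for the matrix.

- The *angle rule*, with parameter $r\in(0,1)$, updates when $\sigma>0$ and $|s^T(y-Bs)|\ge r\|s\|\,\|y-Bs\|$.
- The *plain rule*, with parameter $m\ge0$, updates unless both $\rho>\eta_2$ and $\sigma\le m\|s\|^2$.

The algorithm of [3] is the spherical method with exact steps, the angle rule, $\eta<10^{-3}$, and $(\eta_1,\eta_2,\gamma,\Gamma)=(0.1,0.75,\frac12,2)$.

The optimality of $\hat s$ gives $\hat s^TB\hat s\le-g^T\hat s$, so
$$0<s^TBs\le1.1\delta\qquad\text{and}\qquad0.45\delta\le\mathrm{pred}\le\delta.\tag{1}$$
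Convexity gives $\sigma\ge\delta-\mathrm{ared}$, so
$$\rho\le\eta_2\quad\Longrightarrow\quad\sigma\ge(1-\eta_2)\delta.\tag{2}$$
Both rules therefore preserve positive definiteness. With $m=0$, the plain rule updates whenever the BFGS formula is defined. With $m>0$, it is a variant of the cautious update of Li and Fukushima [15].

## 3 BFGS with a Spherical Trust Region

In this section, $n\ge2$ and $f=\max\{f_1,f_2\}$, where $f_1$ and $f_2$ are convex and twice continuously differentiable. The *ridge* is the set where $f_1=f_2$. At each point, the oracle selects a piece attaining the maximum and returns its gradient. Any fixed measurable choice on the ridge will do.

**Definition 3.1** A point $\bar x$ on the ridge is a *nondegenerate ridge minimizer* if
$$\nabla f_1(\bar x)=p_1\bar e\quad\text{and}\quad\nabla f_2(\bar x)=-p_2\bar e$$
for a unit vector $\bar e$ and slopes $p_1,p_2>0$, and
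$$\bar m:=\min\{w^T\nabla^2f_i(\bar x)w:\ \|w\|=1,\ w\perp\bar e,\ i=1,2\}>0.$$
We write $P:=p_1+p_2$, and we denote the smaller Lagrange multiplier by $\theta:=\min\{p_1,p_2\}/P$.

For example, the origin is such a point for the parametrized function of [3],
$$f(u,v)=u^2+\max\{v,-av\}\qquad(a>0),\tag{3}$$
with $\bar m=2$ and $\theta=\min\{1,a\}/(1+a)$.

We decompose $f=\varphi+h$, where
$$\varphi:=\frac{p_2f_1+p_1f_2}{P},\qquad\psi:=\frac{f_1-f_2}{P},\qquad h:=\max\{p_1\psi,-p_2\psi\}\ge0.$$
Since $\nabla\varphi(\bar x)=0$, the point $\bar x$ minimizes $f$. It is the only minimizer. Indeed, along a segment of minimizers, $\psi$ would vanish and $\varphi$ would be constant, contradicting $\bar m>0$.

We measure the size of $B_k$ along the ridge by
$$N_k:=\max\big\{1,\ \max\{w^TB_kw:\ \|w\|=1,\ w\perp\nabla\psi(x_k)\}\big\}.$$

**Theorem 3.1** (Ridge points are traps) *Let $\bar x$ be a nondegenerate ridge minimizer, and fix $\Lambda>0$. Consider the spherical method in one of the following settings.*

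- (A) *The steps are exact, and the method uses the angle rule.*
- (B) *The steps are exact, the method uses the plain rule with $0\le m<\bar m$, and*
$$\gamma<\theta,\qquad\frac{\theta}{1-\theta}+\eta<1-\theta.$$
- (C) *The method uses the plain rule with $0\le m<\bar m$, and the factors $\xi_k$ are independent and identically distributed, with a bounded density and mean at most one.*

*For every ridge point $z\ne\bar x$ sufficiently near $\bar x$, and every $\varepsilon\in(0,1)$, there exists $\varepsilon'>0$ with the following property. If*
$$\|x_0-z\|\le\Delta_0,\qquad\Delta_0\|B_0\|\le\Lambda,\qquad\Delta_0N_0\le\varepsilon',\tag{4}$$
*then the radii converge R-linearly to zero, and the iterates converge to a point within distance $\varepsilon$ of $z$. This conclusion always holds in settings* (A) *and* (B)*, and holds with probability at least $1-\varepsilon$ in setting* (C).

For $\varepsilon<\|z-\bar x\|$, the limit is not optimal. Given any matrix $B_0$, condition (4) holds for all small $\Delta_0$ and all $x_0$ within distance $\Delta_0$ of $z$. Setting (C) includes unbiased errors of arbitrarily small size, although the neighborhood of $\bar x$ depends on their distribution.

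The idea of the proof is as follows. To advance along the ridge, the method needs nearly tangential steps, and these occur only when $\Delta_k\|B_k\|$ is large. We show that the radius collapses unless many steps are accepted in that state. We then show that few are.

### 3.1 One Step Near a Ridge

Throughout the proof, $c$ and $C$ denote positive constants whose values may change between occurrences. They, and the constants in $O(\cdot)$, depend only on $f$, $\Lambda$, the parameters of the algorithm, and the distribution of $\xi_k$.

Let $\mu>0$ be small. Within distance $3\mu$ of $\bar x$, we have $\nabla\varphi=O(\mu)$ and $\nabla\psi=\bar e+O(\mu)$. Consider a ridge point $z$ with $0<\|z-\bar x\|\le\mu/2$.

The two gradients $\nabla f_i(x)$ have the same component orthogonal to $\nabla\psi(x)$. This component is nonzero at $z$, since otherwise the gradients would point in opposite directions and $z$ would be a minimizer. After decreasing $\varepsilon$, we can assume that $\varepsilon\le\mu/2$, and that this component has norm at least some $\zeta>0$ whenever $\|x-z\|\le\varepsilon$.

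Define
$$b_k:=\|B_k\|,\qquad R_k:=1+b_k\Delta_k,\qquad d_k:=|\psi(x_k)|,\qquad h_k:=h(x_k).$$
Let $\nu\in(0,\mu^2]$ be sufficiently small, depending on $\zeta$. We denote by $K\le\infty$ the first index violating the conditions
$$\|x_k-z\|\le\varepsilon\qquad\text{and}\qquad N_kR_k^2\Delta_k\le\nu.\tag{5}$$
Our aim is to prove $K=\infty$. The lemmas below assume the first two inequalities in (4), and hold when $\mu$, and then $\nu$, are small enough.

At a given iteration, $p\in\{p_1,p_2\}$ is the slope of the current piece. We set $e:=\pm\nabla\psi(x)/\|\nabla\psi(x)\|$, with the plus sign for the first piece, so that $g^Te=p+O(\mu)$. The *normal step* is $t:=-e^Ts$. The subscript $\perp$ denotes the component of a vector orthogonal to $e$. A step *crosses* if the oracle selects different pieces at $x$ and $x+s$.

**Lemma 3.1** *There are constants $\bar R\ge2+\Lambda$ and $C_1>1$ such that every iteration $k<K$ has the following properties.*

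1. *We have $\|\hat s\|=\Delta$, $\ c\Delta/R\le t\le C\Delta/R$, and $\delta\ge ct$. If $R>\bar R$, then $t=\xi(p/b)(1+O(\mu))$.*
2. *With the sign used to define $e$, we have $\pm\psi(x+s)=d-t(1+O(\mu))$.*
3. *If the step crosses, then $e^Ty=-P+O(\mu)$ and $\sigma=Pt(1+O(\mu))$. An update then gives $b_+=(P/t)(1+O(\mu))$.*
4. *If the step does not cross, then it is accepted and $\Delta_+=\Gamma\Delta$. An update then gives $b_+\le C\nu/\Delta$.*
5. *The plain rule with $m<\bar m$ updates whenever the step crosses or $R>\bar R$.*
6. *We have $R_+\le C_1R$ and $\sqrt{N_+}\le\sqrt N+C$.*
7. *The step is accepted whenever $R$ exceeds a threshold $\hat R$, which may depend on $\zeta$.*

*Proof* We have $(B+\lambda I)\hat s=-g$ for a multiplier $0\le\lambda\le\|g\|/\Delta$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence $b-N\le e^TBe\le b$. The Cauchy–Schwarz inequality and (5) give
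$$|e^TB\hat s_\perp|\le\sqrt{bN}\,\Delta\le\sqrt\nu,\qquad\|(B\hat s)_\perp\|\le(N\hat s^TB\hat s)^{1/2}\le C\sqrt\nu.$$
Since also $N\Delta\le\nu$, the two components of the optimality condition become
$$(b+\lambda)\,t/\xi=p+O(\mu),\qquad\lambda\hat s_\perp=-g_\perp+O(\sqrt\nu).\tag{6}$$
Here $\zeta\le\|g_\perp\|\le C\mu$. For small $\nu$, we deduce $\lambda>0$, so $\|\hat s\|=\Delta$, and
$$\delta=(g^Te)t-g_\perp^Ts_\perp\ge ct+\tfrac12\zeta\|s_\perp\|.\tag{7}$$
The bounds on $t$ follow from (6), together with $\lambda\le C/\Delta$ and $t\le1.1\Delta$. If $\bar R$ is large and $R>\bar R$, then $\|\hat s_\perp\|\ge\Delta/2$, so (6) gives $\lambda\le C\mu/\Delta\le C\mu b$. This proves Property 1. It also shows
$$N\Delta^2\le C\nu t,\tag{8}$$
and Property 2 follows by Taylor's theorem.

Next consider $\tilde B:=B-Bss^TB/(s^TBs)$, which satisfies $0\preceq\tilde B\preceq B$ and $\tilde Bs=0$. Since $te=s_\perp-s$, we have $e^T\tilde Be\le N\|s_\perp\|^2/t^2$. Hence
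$$\|\tilde B\|\le CNR^2\le C\nu/\Delta.\tag{9}$$
For a crossing step, $y=-P\|\nabla\psi(x)\|e+O(\Delta)$. Property 3 follows from (8) and (9).

For a step that does not cross, $y=Gs$, where $G$ is the average Hessian of the current piece along the step. Thus $\|y\|^2\le C\sigma$, and (9) bounds $b_+$. Moreover, $\mathrm{ared}\ge\delta-C\Delta^2\ge(1-C\nu)\delta$, so $\rho>\eta_2$. This proves Property 4.

A crossing step has $\sigma\ge ct>m\|s\|^2$, by (8). Any other step with $R>\bar R$ satisfies $|\bar e^Ts|\le C(1/\bar R+\mu)\|s\|$. By continuity of the Hessians, $s^TGs>m\|s\|^2$ if $\bar R$ is large and $\mu$ is small. This proves Property 5.

In every case, $b_+\le CR/\Delta$, which bounds $R_+$. At every update, $\|y_\perp\|^2\le C\sigma$. A unit vector $w\perp\nabla\psi(x_+)$ satisfies $|e^Tw|\le C\Delta$, so
$$(w^TB_+w)^{1/2}\le(w_\perp^TB_+w_\perp)^{1/2}+C\Delta\sqrt{b_+}\le\sqrt{N+C}+C.$$
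This proves Property 6.

Finally, Property 2 and (8) give $\mathrm{ared}\ge\delta-Ct$. For $R>\bar R$, inequality (7) gives $\delta\ge c\zeta\Delta$, so $\mathrm{ared}\ge(1-C/(\zeta R))\delta$. Property 7 follows. □

Property 4 is central: a single update along a step that does not cross erases the curvature that the matrix has learned about the ridge.

### 3.2 Collapse of the Radius

Given a threshold $M\ge1$, we call an iteration $k<K$ *sliding* if its step is accepted and $R_k>M$. Let $D_k$ denote the number of sliding iterations before iteration $k$.

**Lemma 3.2** *There are constants $c_2,C_2>0$, independent of $M$, such that, if $\mu$ is small enough (depending on $M$), then*
$$\Delta_k\le CM\Delta_0\exp(-c_2k+C_2D_k)\qquad\text{for all finite }k\le K.$$

*Proof* We first claim
$$h_k(\Delta_k^{-1}+b_k)\le C\qquad(k\le K).\tag{10}$$
For $k=0$, this follows from (4). After a crossing step, Property 2 gives $h_+\le Ct$, whether or not the step is accepted, and we also have $\Delta_+^{-1}+b_+\le CR/\Delta\le C/t$. A step that does not cross increases neither factor in (10), by Properties 2 and 4. The claim follows. In particular, $h\le Ct$ at each iteration before $K$.

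An accepted step decreases $f$ by at least $0.45\eta\delta\ge ct$, and changes $\varphi$ by $O(\mu\Delta)$. Hence $h_+\le h-ct+C\mu\Delta$. If the step is not sliding, then $\Delta\le CMt$. For small $\mu$, we obtain
$$h_+\le h-c_0t,\tag{11}$$
with $c_0>0$ independent of $M$.

Choose $\kappa=c/M$ so that $\kappa\Gamma\Delta\le c_0t/2$ whenever $R\le M$, and set $\Phi:=h+\kappa\Delta$. An accepted step that is not sliding gives
$$\Phi_+\le h-\tfrac12c_0t\le\omega\Phi,$$
for a constant $\omega\in(0,1)$ independent of $M$. A sliding step gives $\Phi_+\le(\Gamma+1)\Phi$, provided $C\mu\le\kappa$. A rejected step gives $\Phi_+\le\Phi$.

Let $A_k$ count the accepted steps before iteration $k$ that are not sliding. The bounds on $\Phi$ and the rule for the radius give, respectively,
$$\Delta_k\le CM\Delta_0\,\omega^{A_k}(\Gamma+1)^{D_k}\qquad\text{and}\qquad\Delta_k\le\Delta_0\gamma^k(\Gamma/\gamma)^{A_k+D_k}.$$
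Choose $\tau\in(0,1)$ with $\omega^{1-\tau}(\Gamma/\gamma)^\tau=1$. The geometric mean of these inequalities, with weights $1-\tau$ and $\tau$, eliminates $A_k$ and gives the result. □

### 3.3 Sliding Steps Are Rare

**Lemma 3.3** *In settings* (A) *and* (B)*, we can choose $M$ so that, for all small $\mu$, no iteration is sliding. In setting* (C)*, given $\beta>0$, we can choose $M$ so that, for all small $\mu$, with probability at least $1-\varepsilon$,*
$$D_k\le\beta k+\bar D\qquad\text{for all finite }k\le K.\tag{12}$$
*The number $\bar D$ depends on $\beta$ and $\varepsilon$, but not on the initial data. The choices of $M$ and $\mu$ do not depend on $z$ or $\varepsilon$.*

*Proof* **Setting (A).** At a crossing step, the optimality condition gives
$$e^T(y-Bs)=-P+p-\lambda t+O(\mu)\le-c.$$
We also have $\sigma\le Ct$ and $s^TBs\le2bt^2+2N\Delta^2\le Ct$. If the angle rule permits an update, then $cr\Delta\le Ct$, and hence $R\le C$. Together with Properties 4 and 6, this shows that $R_+\le C$ after every update.

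We prove $R_k\le M$ for $k<K$ by induction. Let $j\le k$ be the index following the last update before iteration $k$, or zero if there is none. Then $R_j\le C$, and the matrix has constant norm $b$ from iteration $j$ to iteration $k$. By (10), we have $h_j\le C/b$.

By the induction hypothesis, the intervening accepted steps satisfy (11). Those with $R\ge2$ have $t\ge c/b$, so there are at most $C$ of them. While the matrix is unchanged, only accepted steps can increase $R$, each by a factor of at most $\Gamma$. Therefore $R_k\le\max\{R_j,2\}\Gamma^{C+1}$. The right-hand side is bounded by a constant independent of $M$, which we take as $M$.

**The plain rule.** Call an index $k$ *calm* if $R_k\le\bar R$ or $k\ge K$. The index zero is calm. If neither $k$ nor $k+1$ is calm, then Properties 4 and 5 show that step $k$ crosses and updates the matrix. Properties 1 and 3 then give
$$t_{k+1}=\xi_{k+1}\,\frac{p_i}{P}\,t_k\,(1+O(\mu)),\tag{13}$$
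where $i$ is the piece at $x_{k+1}$. Up to the factor $\xi_{k+1}$ and the error, this is the secant recursion for a tilted absolute value in one variable; compare [2].

**Setting (B).** Set $M:=\bar RC_1^4$. We again prove $R_k\le M$ for $k<K$ by induction. Suppose $k$ is not calm, and let $j<k$ be the last calm index before it. All the steps $j+1,\dots,k-1$ cross.

A rejected step in this list multiplies $b\Delta$ by at most $(\gamma/\theta)(1+O(\mu))\le1$. By Property 6, it suffices to show that the list contains at most three accepted steps.

Write $w:=d/t$. The steps in the list have $\Delta\le Ct$, by the induction hypothesis, so
$$\mathrm{ared}=Pt\Big(w-1+\frac pP+O(\mu)\Big),\qquad\delta=t(p+O(\mu)).$$
Call the piece with slope $\theta P$ flat, and the other steep. An accepted step from the flat piece has $w\ge1-\theta-O(\mu)$. By Property 2 and (13), the next iteration is on the steep piece and has
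$$w_+=\frac{1-w}{1-\theta}+O(\mu)\le\frac\theta{1-\theta}+O(\mu).$$
A rejected step from the steep piece has $w\le\theta+\eta(1-\theta)+O(\mu)$, so
$$w_+=\frac w{1-\theta}+O(\mu)\le\frac\theta{1-\theta}+\eta+O(\mu).$$
By the assumption in (B), the next accepted step therefore has $w\le1-\theta-c$. It leads to
$$w_+=\frac{1-w}{\theta}+O(\mu)\ge1+c,$$
so the following step does not cross, and the list has ended. Accepted steps in the list alternate between the pieces, so there are at most three.

**Setting (C).** Let $\mathcal F_k$ be generated by $\xi_0,\dots,\xi_{k-1}$. Call an index $k$ *ready* if it is calm or $d_kb_k\ge\theta P/4$. Both calmness and readiness are determined by $\mathcal F_k$.

If step $k$ is accepted, then $k$ or $k+1$ is ready. Indeed, if $k$ is not ready, then Property 1 gives $d\le t/3$. The step then crosses, and $d_+\ge0.6t$ and $b_+\ge0.9P/t$.

We next claim that there is an integer $\ell$ such that, for small $\mu$ and any ready index $j$,
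$$\mathbb P(\text{none of }j,\dots,j+\ell\text{ is calm}\mid\mathcal F_j)\le\tfrac12.\tag{14}$$
We can assume that $j$ is not calm. On the event in (14), the steps $k=j,\dots,j+\ell-1$ cross. Hence each interval $I_k$ with endpoints $\psi(x_k)$ and $\psi(x_k+s_k)$ contains zero. By (13), there are two possibilities at each transition:

- $I_{k+1}$ shares its right endpoint with $I_k$, and has length $\xi_{k+1}(p_1/P)|I_k|(1+O(\mu))$;
- $I_{k+1}$ shares its left endpoint with $I_k$, and has length $\xi_{k+1}(p_2/P)|I_k|(1+O(\mu))$.

Apply the affine map taking $I_j$ to $[0,1]$ and $\psi(x_j)$ to $0$. The image of zero is $w/\xi_j+O(\mu)$, where now $w:=d_jb_j/p\ge\theta/4$ is determined by $\mathcal F_j$.

Follow both possibilities at every transition, omitting the errors. This produces $2^{\ell-1}$ intervals that do not depend on $\xi_j$. Since $p_1+p_2=P$, their total length is
$$\Pi:=\xi_{j+1}\cdots\xi_{j+\ell-1}.$$
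On the event in (14), the number $w/\xi_j$ lies within distance $C_\ell\mu$ of one of them, for a constant $C_\ell$ depending on $\ell$. Given $\mathcal F_j$ and the later factors, $w/\xi_j$ has density at most $C$. The probability in (14) is therefore at most
$$\mathbb E\min\{1,\ C(\Pi+2^\ell C_\ell\mu)\}.$$
Jensen's inequality gives $\mathbb E\log\xi_k<0$, so $\Pi\to0$ almost surely as $\ell\to\infty$. Choosing first $\ell$ and then $\mu$ proves (14).

Now fix an integer $J\ge4(\ell+2)/\beta$, and set $M:=\bar RC_1^J$. Let $X_i$ count the sliding iterations in the block $[iJ,(i+1)J)$. By Property 6, none occurs at or after a calm index in the same block.

Let $\tau_1$ be the first ready index at least $iJ$, and let $\tau_{l+1}$ be the first ready index exceeding $\tau_l+\ell$. These are stopping times. Let $L$ be the first $l$ for which either $\tau_l=\infty$ or $[\tau_l,\tau_l+\ell]$ contains a calm index. By (14), we have $\mathbb E(L\mid\mathcal F_{iJ})\le2$. Every sliding iteration in the block lies in $[\tau_l-1,\tau_l+\ell]$ for some $l\le L$. Hence
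$$\mathbb E(X_i\mid\mathcal F_{iJ})\le2(\ell+2).$$
Since $0\le X_i\le J$, we have $\exp(X_i/J)\le1+2X_i/J$. It follows that
$$\exp\Big(\frac{X_0+\dots+X_{i-1}-4(\ell+2)i}{J}\Big)$$
is a nonnegative supermartingale with respect to $(\mathcal F_{iJ})$, starting at one. With probability at least $1-\varepsilon$, it never exceeds $1/\varepsilon$. This gives (12), with $\bar D=4(\ell+2)+J\log(1/\varepsilon)$. □

*Proof of Theorem 3.1* Define $\beta$ by $(C_2+2\log C_1)\beta=c_2/2$. Choose $M$ by Lemma 3.3, and then choose $\mu$ small enough for all three lemmas. Inequality (12) always holds in settings (A) and (B), with $\bar D=0$. In setting (C), it holds with probability at least $1-\varepsilon$. Suppose that it holds.

We can assume $\hat R\ge\max\{M,1+\Lambda\}$. By Property 7, every iteration $k<K$ with $R_k>\hat R$ is sliding. Property 6 then gives
$$R_k\le\hat R\,C_1^{D_k+1}\qquad\text{and}\qquad N_k\le CN_0(k+1)^2$$
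for all finite $k\le K$. Lemma 3.2 now implies
$$\Delta_k\le N_kR_k^2\Delta_k\le C'N_0\Delta_0(k+1)^2\exp(-c_2k/2),$$
where $C'$ depends on $z$ and $\varepsilon$, but not on the initial data. Moreover, $\|x_k-z\|\le\Delta_0+1.1\sum_{j<k}\Delta_j$.

For small $\varepsilon'$, both conditions in (5) therefore hold for all finite $k\le K$. Hence $K=\infty$. The radii converge R-linearly to zero, so the iterates converge, and their limit lies within distance $\varepsilon$ of $z$. □

### 3.4 The Parametrized Example

For the algorithm and the functions considered in [3], the initial radius need not be small.

**Proposition 3.1** *Apply the spherical method with exact steps, the angle rule, and $\gamma\le\frac12$ to the function (3). For any $B_0$ and $\Delta_0$, there is an open set of starting points, with the minimizer in its closure, from which the iterates converge to a nonoptimal point.*

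*Proof* After a reflection, $f=u^2+\max\{pv,-p'v\}$ with $p\ge p'>0$, so $P\le2p$. Fix a small $\bar u\ne0$ and an integer $\bar k$. Let $x_0=(u,v)$, with $v>0$, be sufficiently near $z:=(\bar u,0)$, depending on $\bar u$ and $\bar k$. In this proof, constants may depend on $B_0$ and $\Delta_0$.

We claim that the first $\bar k$ steps are rejected, and that $\chi_k:=\Delta_k(B_k)_{22}$ satisfies $\chi_k\le\bar\chi$ for $k\le\bar k$. The bound $\bar\chi$, chosen below, is independent of $\bar u$ and $\bar k$. Primes indicate constants that may depend on it.

Suppose the steps before iteration $k<\bar k$ were rejected and $\chi_k\le\bar\chi$. An update increases the $(1,1)$-entry by at most two, so $\Delta_k\|B_k\|\le\bar\chi+C$. Hence
$$\delta=g^T(B+\lambda I)^{-1}g\ge c'\Delta\qquad\text{and}\qquad pt=\delta(1+O'(|\bar u|)).$$
The step crosses, and $\mathrm{ared}\le pv+2|u|\Delta\le\eta\,\mathrm{pred}$, so it is rejected. We also have $\sigma\ge Pt$. If the update is skipped, then $\chi_+\le\chi$.

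Suppose the method updates and $\|s\|=\Delta$. The second component of $y-Bs$ is $-p'-\lambda t$. The angle rule and (2) give $rp'\Delta\le\sigma+\delta\le C\sigma$. Therefore
$$\chi_+\le\tfrac12(\chi+C_3)\le\max\{\chi,C_3\},$$
where $C_3$ does not depend on $\bar\chi$.

Suppose instead that the method updates and $\|s\|<\Delta$. Then $Bs=-g$, and the Cauchy–Schwarz inequality gives $p^2\le B_{22}\delta$ and $4u^2\le B_{11}\delta$. The first inequality implies
$$(B_+)_{22}\le B_{22}-\frac{p^2}{\delta}+\frac Pt\le2B_{22}(1+C'|\bar u|),$$
so $\chi_+\le\chi(1+C'|\bar u|)$. The second implies $u^2\le C(k+1)2^{-k}$, so this case occurs at most $C\log(1/|\bar u|)$ times. The claim follows for small $\bar u$, with $\bar\chi:=2\max\{\chi_0,C_3\}$.

Now apply Theorem 3.1 with $\Lambda=\bar\chi+C$ and $\varepsil=|\bar u|/2$. Since $\Delta_{\bar k}N_{\bar k}\le C(\bar k+1)2^{-\bar k}$, condition (4) holds at iteration $\bar k$ if $\bar k$ is large and $x_0$ is near enough to $z$. We thus obtain an open half-disc of failing starting points at each $z$. Their union is the required set. □

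## 4 BFGS with an Ellipsoidal Trust Region

We now change the norm. With $q_k:=g_k^TB_k^{-1}g_k$, the ellipsoidal step has the closed form
$$s_k=-\alpha_kB_k^{-1}g_k,\qquad\alpha_k:=\xi_k\min\{1,\Delta_k/\sqrt{q_k}\}.\tag{15}$$
There is still no line search, and the accepted steps need not satisfy the Wolfe condition.

The proof below uses two known ideas: the radial energy $(x_k-\bar x)^TB_k(x_k-\bar x)$ of Xie [7, Lemma 2], and the trace–determinant comparison of Powell [16]. The trust region supplies what is needed to combine them without a line search. Its radius can shrink at most geometrically, which limits the growth of the trace. It also forces a positive proportion of trial steps to satisfy (2), which makes the determinant grow.

**Theorem 4.1** *Let $f=\varphi+h$, where $\varphi$ is convex with Lipschitz gradient, and $h$ is convex and Lipschitz. Let $\bar x$ minimize $f$. Suppose that the level set $S:=\{x:f(x)\le f(x_0)\}$ is bounded, and that $h$ is affine on the segment $[\bar x,2x-\bar x]$ for every $x\in S$.*

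*Apply the ellipsoidal method with the plain rule, where $m>0$, or where $m=0$ and $\varphi$ is strongly convex. For any $B_0$ and $\Delta_0$, and any factors $\xi_k\in[0.9,1.1]$, either the method stops at a minimizer or $f(x_k)\to\min f$.*

*Proof* We can assume $\bar x=0$. Suppose that the run is infinite and that $f(x_k)-f(0)\ge\varepsilon>0$ for all $k$. Then $g_k^Tx_k\ge\varepsilon$. In this proof, constants may depend on the run.

The subgradients $g_k$ are bounded. By (1), the numbers $\delta_k$ are summable over the accepted steps. Let $\mathcal U$ be the set of iterations that update the matrix, and let $\mathcal V\subset\mathcal U$ be the set of those with $\rho_k\le\eta_2$. Under either assumption on $m$, we have
$$\sigma\ge(1-\eta_2)\delta\ \text{ on }\mathcal V,\qquad\sigma\ge c\|s\|^2\ge c\delta^2\ \text{ on }\mathcal U\setminus\mathcal V.\tag{16}$$

*The energy.* Split $y=y'+y''$ and $\sigma=\sigma'+\sigma''$ into the contributions of $\varphi$ and $h$. Both $\sigma'$ and $\sigma''$ are nonnegative, $\|y'\|^2\le C\sigma'$, and $\|y''\|\le C$.

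The point $x_+\in S$ is one endpoint of the trial step; call the other $x'$. Let $a$ and $a'$ be the corresponding subgradients of $h$. Since $h$ is affine on $[0,2x_+]$, the vector $a$ is also a subgradient of $h$ at $0$ and at $2x_+$. Monotonicity gives
$$(a'-a)^Tx'\ge0\qquad\text{and}\qquad(a'-a)^T(x'-2x_+)\ge0,$$
or equivalently $|x_+^Ty''|\le\sigma''$. Since $x_+$ and $y''$ are bounded, we conclude that $(x_+^Ty)^2\le C\sigma$.

Set $W:=x^TBx$. The matrix $B-gg^T/q$ annihilates $s$. At an update, whether or not the step is accepted, we therefore have
$$W_+=W-\frac{(g^Tx)^2}{q}+\frac{(y^Tx_+)^2}{\sigma}\le W-\frac{\varepsilon^2}{q}+C.$$
When the update is skipped, the step is accepted, and
$$W_+=W-2\alpha g^Tx+s^TBs\le W+1.1\delta\le W+C.$$
Summing, and using $q\ge(g^Tx)^2/W$, we obtain
$$q_k\ge\frac c{k+1}\qquad\text{and}\qquad\sum_{j\in\mathcal U,\ j<k}\frac1{q_j}\le C(k+1).\tag{17}$$

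*The radius.* A step that enlarges the radius is accepted, and satisfies $0.64\Delta^2<s^TBs\le1.1\delta$. If there are infinitely many such steps, then the radii tend to zero along them. Consequently, the sequence $(\Delta_k)$ is bounded, and it tends to zero if infinitely many steps are rejected. Using $s^TBs\le1.21\Delta^2$ for rejected steps and $s^TBs\le1.1\delta$ for accepted ones, we deduce
$$s_k^TB_ks_k\to0.\tag{18}$$

Next we show that $\mathcal V$ has positive lower density. Consider an iteration outside $\mathcal V$ that does not enlarge the radius. Its step is accepted and $\hat s$ is interior, so
$$\delta_k\ge0.9q_k\ge\frac{c}{k+1}.$$
The numbers $1/(k+1)$ are thus summable over these iterations, which therefore have density zero.

Let $E_k$ count the enlargements before iteration $k$, and let $V_k$ count the elements of $\mathcal V$ less than $k$. We have
$$\Gamma^{E_k}\gamma^{V_k}\Delta_0\le\Delta_k\le C,$$
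so $E_k\le C(V_k+1)$. Since $E_k+V_k=k-o(k)$, it follows that $V_k\ge ck$ for all large $k$.

*The determinant.* An update multiplies the determinant by $\sigma/(s^TBs)$. By (15), we have $\delta^2=q\,s^TBs$. By (16), this factor is therefore at least $c\,(q/s^TBs)^{1/2}$ on $\mathcal V$, and at least $cq$ on $\mathcal U\setminus\mathcal V$. The inequality $\log q\ge-1/q$ and (17) give
$$\log\det B_k\ge-C(k+1)+\frac12\sum_{j\in\mathcal V,\ j<k}\log\frac1{s_j^TB_js_j}.$$
By (18) and the density of $\mathcal V$, we conclude that $k^{-1}\log\det B_k\to+\infty$.

*The trace.* Since $\Delta_k\ge\gamma^k\Delta_0$, inequality (17) gives
$$\delta_k\ge0.9\min\{q_k,\Delta_k\sqrt{q_k}\}\ge\frac{c\gamma^k}{k+1}.$$
By (16), an update at iteration $k$ increases the trace by at most
$$\frac{\|y_k\|^2}{\sigma_k}\le C+\frac C{\sigma_k}\le C(k+1)^2\gamma^{-2k}.$$
Hence $\log\det B_k\le n\log\operatorname{tr}B_k\le C(k+1)$, which is a contradiction. □

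**Corollary 4.1** *Let $f=\varphi+h$, where $\varphi$ is convex with Lipschitz gradient, and let $\bar x$ minimize $f$. With the method of Theorem 4.1, the conclusion of that theorem holds in both of the following cases.*

1. *The function $h(\bar x+\cdot)$ is finite and sublinear, $f$ has bounded level sets, and $x_0$ is arbitrary.*
2. *The function $h$ is a maximum of finitely many affine functions, $\bar x$ is the only minimizer, and $x_0$ lies in a neighborhood of $\bar x$ independent of $B_0$ and $\Delta_0$.*

*Proof* In the first case, $h$ is affine on every ray from $\bar x$. In the second, it is affine on every segment from $\bar x$ within some fixed ball, and the level sets shrink to $\bar x$ as $x_0\to\bar x$. □

The first case includes every norm and the function (3). The second includes least squares problems with an $\ell_1$ penalty and a unique solution.

## 5 Spheres, Ellipsoids, and Line Searches

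The two theorems show that the choice of norm alone can decide between convergence and failure.

**Corollary 5.1** *Consider the function*
$$f(u,v)=u^2+v^2+\max\{v,-v/2\}.$$
*Use exact steps, $\gamma=\frac14$ and $\eta<\frac16$, and update the matrix at every iteration. For any $B_0$, the spherical method converges to a nonoptimal point from a nonempty open set of pairs $(x_0,\Delta_0)$. The ellipsoidal method reaches the minimizer, or converges to it, from every initialization.*

*Proof* By strong convexity, the plain rule with $m=0$ never skips an update. Since $\theta=\frac13$, setting (B) of Theorem 3.1 applies. So does the first case of Corollary 4.1. □

The same contrast holds for the function (3), for every $a>0$ and all parameters, with the plain rule for $0<m<2$ and random factors as in setting (C). In that case, the spherical method fails with positive probability. On all these functions, every infinite line-search BFGS sequence converges to the minimizer, by [7, Theorem 4].

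These results allow us to assess the three explanations proposed in [3]. The first was that the trust-region steps need not cross the ridge. The second was that the matrix is updated even after poor trial steps. Both features are shared by the convergent method in Corollary 5.1, so neither is fatal by itself.

The third explanation was the collapse of the radius, and Theorem 3.1 identifies two causes. The angle rule discards the nearly tangential crossing steps that the matrix needs in order to learn the ridge. The plain rule keeps them, but a step that does not cross erases what was learned. In a ball, the radius then limits motion along the ridge and motion across it equally, and it shrinks to the scale of the latter. In the ellipsoid, the shape of the region is relearned along with the matrix.

## 6 Conclusions

Near every nondegenerate ridge minimizer, the trust-region BFGS algorithm of Lewis and Zhang fails from an open set of initial data. Removing its skipping rule does not cure the failure, in the settings covered by Theorem 3.1. With the plain rule, measuring the trust region in the BFGS norm does cure it on the functions of Theorem 4.1.

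Several questions remain. For exact steps without the angle rule, our failure proof needs the inequalities in setting (B), which exclude $\gamma=\frac12$. For that value, we have proved failure only under random errors in the step length. We have not treated damped updates in the spherical method. Finally, Theorem 4.1 gives no rate of convergence and does not cover general curved ridges. A linear rate would be of particular interest, since each iteration costs a single function evaluation.
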